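# An Exactly Similar t-Test with a Bounded Critical Value Function for Persistent Time-Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreira and Mourão (2016) make a t-test approximately similar by comparing the statistic with a critical value function (CVF) of the data. We show that the approximation can be removed without letting the critical values become unbounded. The model is their Gaussian predictive regression, with an intercept, a known error covariance, and a regressor started at zero. For the maximum likelihood t-statistic, we construct a CVF that gives exactly the nominal null rejection probability for every real autoregressive parameter and every sample size. It is bounded by a constant that depends on neither the data nor the sample size. In the stationary and explosive cases, the test agrees asymptotically with the usual t-test up to any prescribed probability, on which the bound depends. When the errors are correlated, no conditional test admits such a bound.

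## 1. Introduction

A critical value that depends on the data can offset the effect of a nuisance parameter. Requiring the offset to be exact, however, may distort the test. Linnik (1964) shows that no regular critical value function makes Wald's test exactly similar in the Behrens–Fisher problem. Andrews (2012) finds that similar tests of moment inequalities exist but have poor power.

The same issue arises when a regressor is persistent. Cavanagh, Elliott and Stock (1995), Campbell and Yogo (2006), and Elliott, Müller and Watson (2015) do not impose similarity. Campbell and Dufour (1997) and Wright (2000) use other statistics, and Jansson and Moreira (2006) obtain similarity by conditioning. Moreira and Mourão (2016) keep the t-statistic and choose a CVF that gives the nominal rejection probability on a grid of autoregressive parameters. In their simulations, this test has considerably more power than the conditional test. Their CVF is bounded for each grid, but the bound depends on the grid and the sample size. It is therefore unclear whether, in the exact limit, a large t-statistic still leads to rejection.

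The goal of this paper is to settle that question for the maximum likelihood t-statistic, in their Gaussian model with known error covariance. We construct a single CVF with three properties:

- The test is exactly similar over the whole real line, in finite samples.
- The CVF is bounded uniformly in the data and the sample size.
- Away from unit roots, the test asymptotically reaches the usual decision, except with a probability fixed in advance.

Inverting the two-sided version gives confidence sets with exact coverage that always lie within a fixed number of standard errors of the estimate.

The construction uses the fact that null likelihood ratios solve a heat equation. The idea of generating similar tests from such a differential equation is the D-method of Wijsman (1958). The difficulty here is to keep the resulting function between zero and one while prescribing its values in both tails. This requires a pointwise comparison of densities over the entire range of the sufficient statistic, uniformly in the sample size. That comparison is our main technical result. One step adapts the Lyapunov-function argument of Bakry, Barthe, Cattiaux and Guillin (2008).

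Section 2 states the results and Section 3 describes the construction. Section 4 discusses limitations. Appendix A proves the density comparison, and Appendix B contains the remaining proofs.

## 2. Inference Based on the t-Statistic

For $t=1,\dots,T$, with $T\ge2$ and $x_0=0$, let
$$y_t=\mu_y+\beta x_{t-1}+\epsilon^y_t,\qquad x_t=\gamma x_{t-1}+\epsilon^x_t .$$
The error pairs are i.i.d. centered normal with a known covariance matrix. We normalize the variances to one, write $\rho$ for the correlation, and set $\sigma^2=1-\rho^2$ and $\lambda=\rho/\sigma$. We assume $0<|\rho|<1$, since no correction is needed when $\rho=0$. The null hypothesis is $\beta=0$, and $\mu_y$ and $\gamma$ are unrestricted.

Let $x^\mu_{t-1}$ be the demeaned regressor, and define
$$U=\sum x_{t-1}x_t,\quad K_0=\sum x_{t-1}^2,\quad K_\mu=\sum (x^\mu_{t-1})^2,\quad \hat\vartheta=\frac{\sum x^\mu_{t-1}(y_t-\rho x_t)}{K_\mu}.$$
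The maximum likelihood estimator, its standard error, and the t-statistic are
$$\hat\beta=\hat\vartheta+\rho\hat\gamma,\qquad \mathrm{se}^2=\frac{\sigma^2}{K_\mu}+\frac{\rho^2}{K_0},\qquad \psi=\frac{\hat\beta}{\mathrm{se}},$$
where $\hat\gamma=U/K_0$. The statistic $\psi$ is also the signed root of the likelihood ratio statistic.

Once $\mu_y$ is removed by invariance, the null likelihood is proportional to $\exp(\gamma V-\gamma^2K/2)$, where
$$V=U-\rho K_\mu\hat\vartheta/\sigma^2,\qquad K=K_0+L,\qquad L=\lambda^2K_\mu .$$
These are the statistics $S_\gamma$ and $S_{\gamma\gamma}$ of Moreira and Mourão. Under the null, $V$ given $x$ is $N(U+\gamma L,L)$. Note that $\sigma^2K\le K_0\le K$. We write $P_\gamma$ and $E_\gamma$ for null probabilities and expectations, and $c_\alpha=\Phi^{-1}(1-\alpha)$.

### 2.1. The Exact Critical Value Function

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\rho$, and $\varepsilon>0$. There are a finite constant $M=M(\alpha,\rho,\varepsilon)$ and measurable functions $\kappa_T(V,K)$, $T\ge2$, such that:*

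*(a) $|\kappa_T|\le M$ everywhere;*

*(b) $P_\gamma(\psi>\kappa_T(V,K))=\alpha$ for every $\gamma\in\mathbb R$ and every $T\ge 2$;*

*(c) for every compact $\Gamma_0\subset\mathbb R\setminus\{-1,1\}$,*
$$\limsup_{T\to\infty}\ \sup_{\gamma\in\Gamma_0}P_\gamma\big(1\{\psi>\kappa_T\}\ne1\{\psi>c_\alpha\}\big)\le\varepsilon .$$

*The same holds with $|\psi|$ in place of $\psi$ and $c_{\alpha/2}$ in place of $c_\alpha$.*

**Comments:** 1. The theorem and its proof also hold in the model without an intercept, with $K_\mu=K_0$. There $\psi$ is the least squares t-statistic. With an intercept the two statistics differ, and the theorem concerns $\psi$ only.

2. If $\varepsilon$ tends to zero slowly with $T$, the test remains exactly similar and the limit in (c) is zero. The bound in (a) then grows as slowly as we wish.

To test $\beta=\beta_0$, replace $y_t$ by $y_t-\beta_0x_{t-1}$. Let $i(\gamma)=E_\gamma K_0$, so that $i(\gamma)^{-1/2}$ is the scale of contiguous alternatives.

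**Corollary 1.** *(a) The confidence set obtained by inverting the two-sided test has coverage exactly $1-\alpha$ at every $(\beta,\gamma,\mu_y)$. It is contained in $[\hat\beta-M\,\mathrm{se},\ \hat\beta+M\,\mathrm{se}]$.*

*(b) The rejection probability of the one-sided test tends to one as $\beta\, i(\gamma)^{1/2}\to\infty$, and to zero as $\beta\, i(\gamma)^{1/2}\to-\infty$, uniformly in $\gamma$ and $T$.*

### 2.2. Linear Programming

Theorem 1 allows a bound to be imposed on the linear program of Moreira and Mourão. Fix $T$ and a probability measure $\nu$, and write $E_\nu=\int E_\gamma\,d\nu$. For a grid $\Gamma_n$, maximize $E_\nu[\psi\phi;\,|\psi|\le M]$ over tests $\phi(x,V)$ subject to
$$1\{\psi>M\}\le\phi\le1\{\psi>-M\}\tag{2.1}$$
and $E_\gamma\phi=\alpha$ for $\gamma\in\Gamma_n$.

**Corollary 2.** *With $M$ from Theorem 1, this program is feasible for every grid and every $T$. If the grids increase to a dense subset of a nondegenerate interval, the solutions converge in $P_\nu$-probability to an exactly similar test $1\{\psi>\kappa(V,K)\}$ with $|\kappa|\le M$. The limit is the unique maximizer among exactly similar tests satisfying (2.1).*

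### 2.3. Conditional Tests

Any statistic can be made similar by conditioning on $(V,K)$, or on a finer statistic as in Jansson and Moreira (2006). That route cannot deliver Theorem 1.

**Proposition 1.** *For every $M$ and all sufficiently large $T$, no test with $E[\phi\mid V,K]=\alpha$ under the null satisfies (2.1).*

## 3. Construction of the Test

Replacing $y$ by $-y$ only exchanges the two tails, which we treat symmetrically. We therefore take $\rho>0$. Constants $c,C>0$ depend only on $\rho$ unless stated otherwise, and $\asymp$ denotes equality up to such constants. The letter $N$ denotes an independent standard normal variable.

### 3.1. Finite-Sample Theory

For real $\theta$, let $z_t=x_t-\theta x_{t-1}$, so that $z\sim N(0,I_T)$ under $P_\theta$. Put
$$Z_\theta=U-\theta K_0,\qquad \zeta_\theta=Z_\theta/\sqrt L,\qquad \hat\theta=V/K,\qquad \hat\zeta=\zeta_{\hat\theta}.$$
Direct calculation gives $\hat\zeta=\psi\sqrt{K_0/K}$, and hence $\sigma|\psi|\le|\hat\zeta|\le|\psi|$. Inside $E_\theta$ we drop the subscripts on $Z$ and $\zeta$.

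We represent null expectations by functions on the half-plane $\{(\theta,k):k>0\}$, through
$$\langle u\rangle(\gamma)=\int_0^\infty E\,u(\gamma+N/\sqrt k,\,k)\,dk .$$
Let $E^k_\theta[f]$ be the density at $k$ of the measure $E_\theta[f;K\in dk]$. It equals the Gaussian surface integral of $f/|\nabla K|$ over $\{z:K=k\}$. For an interval $I$, define
$$F_I(\theta,k)=E^k_\theta\big[(k/L)^{1/2}e^{-\zeta^2/2};\ \zeta\in I\big].$$
For $0<s\le L$, let $\omega=K_0/(K_0+s)$ and $Z^{(s)}=\omega\{s(\hat\gamma-\gamma)-\sqrt s\,N\}$. Define
$$\mathcal DG=\partial_sG+\frac{\omega Z}{s}\,\partial_ZG-\frac{\omega^2}{2}\,\partial_Z^2G .$$

**Proposition 2.** *(a) For bounded $b$, $E_\gamma[b(\hat\theta,K)1\{\hat\zeta\in I\}]=\langle bF_I\rangle(\gamma)$.*

*(b) Let $G(Z,s)$ be bounded, and smooth with bounded derivatives for each $x$. Suppose that $m_G(\gamma)=E_\gamma\int_0^L|\mathcal DG(Z^{(s)},s)|\,ds$ is finite. Then $E_\gamma[G(Z_{\hat\theta},L)-G(0,0)]=\langle u_G\rangle(\gamma)$ and $\langle|u_G|\rangle\le m_G$, where, with $s=k-K_0$,*
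$$u_G(\theta,k)=E_\theta\big[(k/s)^{1/2}e^{-Z^2/2s}\,\mathcal DG(Z,s);\ K_0<k<K\big].$$

We begin with a test $g(\hat\zeta)$ that equals $\alpha$ near zero and moves slowly to the required values in the tails. Part (b) represents its size error by a function $u_G$. By part (a), that error can be cancelled by changing the test only on $\{\hat\zeta\in I\}$, provided $u_G$ is small relative to $F_I$. We will see that $|u_G|$ is at most a small multiple of
$$S_I(\theta,k)=E_\theta\big[k^{1/2}L^{-3/2}e^{-\zeta^2/2};\ K_0<k<K,\ \zeta\in I\big].$$

Let $\bar K(\theta)$ and $\tau(\theta)$ be the mean and standard deviation of $K$ under $P_\theta$. Call $d=(k-\bar K)/\tau$ the *depth* of the point $(\theta,k)$.

**Proposition 3.** *There are constants $d_*$, $C_2$ and $C$ such that, for all $T$, $\theta$ and $k$:*

*(a) $S_I\le C/k$ for every $I$;*

*(b) if $d\ge d_*$, $y\ge2$ and $\varsigma=\pm1$, then $S_{\varsigma[2,y]}\le C\,F_{\varsigma[-C_2,\,C_2y]}$;*

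*(c) for each $d_0\ge d_*$ there are $y_0,c_0>0$, depending only on $d_0$ and $\rho$, such that $F_{[-y_0,y_0]}\ge c_0/\tau$ when $d_0\le d\le d_0+1$.*

Part (b) handles large depths, and it is essential that $C$ does not depend on $y$. At smaller depths $F_I$ may be negligible. We move that part of the error to the layer in (c).

**Proposition 4.** *Fix $d_0\ge1$. Suppose that $u$ vanishes where $d>d_0$, that $|u|\le A/k$, and that $\sup_\gamma\langle|u|\rangle\le\Delta$. There is a function $\tilde u$, vanishing outside $d_0\le d\le d_0+1$, such that $\langle\tilde u\rangle=\langle u\rangle$ and*
$$|\tilde u|\le C(d_0)\,(\Delta/q+A\sqrt q)/\tau\qquad\text{for all }q\in(0,1/2].$$

### 3.2. Asymptotic Theory

To recover the usual t-test away from unit roots, we add a term whose size error is asymptotically negligible.

**Proposition 5.** *Let $h$ be smooth and compactly supported, with $Eh(N)=0$, and let $\varepsilon>0$. There are weights $W_T(x)\in[0,1]$ and constants $A$ and $d_0\ge d_*$, depending only on $h,\varepsilon,\rho$, such that:*

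*(a) $E_\gamma[W_Th(\psi)]=\langle u_T\rangle(\gamma)$ for all $\gamma$, where $u_T$ vanishes for $d>d_0$, $|u_T|\le A/k$, and $\sup_\gamma\langle|u_T|\rangle\to0$;*

*(b) $\limsup_T\sup_{\gamma\in\Gamma_0}P_\gamma(W_T\ne1)\le\varepsilon/4$ for every compact $\Gamma_0\subset\mathbb R\setminus\{-1,1\}$.*

After all errors are cancelled, we have a randomized test that is exactly similar and satisfies (2.1). Rearranging its rejection probability given $(V,K)$ produces the CVF.

## 4. Conclusion and Extensions

In the Gaussian predictive regression with known error covariance, exact similarity does not force a test to disregard large values of the maximum likelihood t-statistic. Conditioning does force this. The additional freedom comes from the incompleteness of the null sufficient statistic.

Theorem 1 is an existence result. The constant from the proof is not of practical size, and we do not show that $\kappa_T$ is continuous or that the confidence sets are intervals. Similarity is imposed at $\beta=0$. For $\beta<0$, and for power near unit roots, we prove only Corollary 1(b). The smallest feasible $M$ could be studied numerically through the program in Section 2.2. Unknown error covariance, the least squares t-statistic with an intercept, and autoregressions with several lags remain open.

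## Appendix A. The Density Comparison

All probabilities here are under $P_\theta$, and derivatives are in $z$. Write $(x_0,\dots,x_{T-1})'=Bz$, so that $K_0=|Bz|^2$ and $Z=z'Bz$. Let $v_t=\sum_{l<t}\theta^{2l}$ and $i=i(\theta)=\sum_{t<T}v_t$. Then $EZ^2=i$ and $i\le\bar K\le i/\sigma^2$. Let $b=T^{-1/2}\sum x_{t-1}$, so that $K_0=K_\mu+b^2$. Expanding $|z|^2$, and then taking expectations, gives
$$|z|^2+2\theta Z=(1-\theta^2)K_0+x_T^2,\qquad (1-\theta^2)\,i=T-v_T. \tag{A.1}$$

A nonnegative Gaussian quadratic form $Q$ with largest eigenvalue $q_1$ satisfies
$$P(Q\ge EQ+2\sqrt{q_1tEQ}+2q_1t)\le e^{-t},\qquad P(Q\le tEQ)\le\sqrt{et}. \tag{A.2}$$
The first bound follows from Laurent and Massart (2000, Lemma 1). The second follows from Markov's inequality applied to $e^{-Q/(2tEQ)}$. We also use the equivalence of moments of Gaussian polynomials of bounded degree.

Let $T_0$ be a large absolute constant, $\delta=(1-|\theta|)_+$, and $\operatorname{sgn}0=1$. Call $(\theta,T)$ *interior* if $T\ge T_0$ and $\delta\ge1/T$. In that case $i\asymp T/\delta$, and we set $a=\delta^{-2}$. Otherwise we set $a=i$. In both cases $\|B\|^2\le a\le Ci$.

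**Lemma A.1.** *(a) $EK_\mu\ge\max(i/16,\ i-a)$.*

*(b) $E(K_0/K_\mu)^3\le C$.*

*(c) There is a subspace $\mathcal E$ of dimension $\ell\asymp i/a$ on which $K_\mu\ge ca|z|^2$. If $T\ge T_0$, then also $0\le\operatorname{sgn}(\theta)Z\le C\delta K_0$ on $\mathcal E$.*

By (c), $\tau^2\asymp ai$. By (a) and (A.2), $K_\mu/i$ and $i/K_\mu$ are uniformly tight, and $r=Z/\sqrt{K_0}$ satisfies
$$P(|r|>t)\le Ct^{-1/2}. \tag{A.3}$$

*Proof.* (a) We have $Eb^2\le a$ and $K_\mu=T^{-1}\sum_{s<t<T}(x_t-x_s)^2$. For $s\le t/2$, the standard deviation of $x_t-x_s$ is at least $\max(\sqrt{v_{t-s}},\sqrt{v_t}-\sqrt{v_s})\ge\sqrt{v_t}/2$. Since $v_t$ increases, $EK_\mu\ge(8T)^{-1}\sum tv_t\ge i/16$.

(b) Since $x_0=0$, we have $b^2\le TK_\mu$, which covers $T<T_0$. For $T\ge T_0$, let $e_0=|1-\theta|+1/T$. We claim that $|b|\le C\sqrt{K_\mu}+C|N'|/e_0$ for some standard normal $N'$.

If $|1-\theta|\le1/T$, this holds because $Eb^2\le CT^2$. Otherwise put $f_t=\sin(\pi t/T)$, so that $\sum f_tz_t=\sum_{t<T}(f_t-\theta f_{t+1})x_t$. The coefficients on the right are $O(|1-\theta|)$ and sum to $(1-\theta)\sum f_t$. Splitting $x_t$ into its mean and its deviation proves the claim.

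The precision matrix of $(x_1,\dots,x_{T-1})$ is dominated by the tridiagonal Toeplitz matrix with eigenvalues $1+\theta^2-2|\theta|\cos(j\pi/T)$. Hence $K_0$ has 15 eigenvalues of size at least $c/e_0^2$. By interlacing, $K_\mu\ge c\chi^2_{14}/e_0^2$. The Cauchy–Schwarz inequality completes the proof.

(c) For $T<T_0$, take the leading eigenvector of $K_\mu$. For $T\ge T_0$ there are three cases.

*Interior case.* Let $\ell=\lceil T\delta/8\rceil$, and take the paths $x_t=(\operatorname{sgn}\theta)^t\sum_{j\le\ell}e_j\sin(2\pi jt/T)$. Orthogonality gives $|z|^2\le\{\delta^2+(2\pi\ell/T)^2\}K_0$ and
$$\operatorname{sgn}(\theta)Z=\frac T2\sum_j e_j^2\{\cos(2\pi j/T)-|\theta|\}\in[0,\delta K_0].$$
If $\theta\ge0$, then $b=0$. If $\theta<0$, summation by parts gives $b^2\le(\pi\ell/T)^2K_0\le K_0/4$.

*Case $|\theta|^T>\bar c$, with $\bar c$ a large absolute constant.* Split the sample into halves. The two diagonal blocks of $B$ have squared Frobenius norm at most $|\theta|^{-(T-1)}i\le10^{-4}i$. The off-diagonal block $B_{21}$ has rank one. Let $z^1$ and $z^2$ be its right and left singular vectors, which have disjoint supports. By (a), the demeaned vector $B_{21}z^1$ has norm at least $0.23\sqrt i$. For $|e|\le1$,
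$$|Z(z^1+ez^2)-e\|B_{21}\||\le0.02\sqrt i .$$
Some such $e$ therefore gives $Z=0$, and this vector has $K_\mu\ge ci$.

*Remaining case.* Here $c'=T(|\theta|-1)\in(-1,\bar c]$ and $i\asymp T^2$. Take $x_t=(\operatorname{sgn}\theta)^tf(t/T)$, with $f(s)=(1-e)\sin\pi s+e\,s^{\bar c}$ and $0\le e\le1$. Then $|z|^2\le C/T$ and $K_\mu\ge cT$. By (A.1), $2\theta Z-(1-\theta^2)_+K_0$ is negative at $e=0$. At $e=1$ it equals $1-2c'_+/(2\bar c+1)+O(1/T)$, which is positive. Choose $e$ so that it vanishes. ∎

For $d\ge1$, define
$$D=\frac{(k-\bar K)^2}{ak},\qquad w=\frac{\delta(k-\bar K)}{\sqrt k}.$$
Then $cd\le D\le Cd^2$, $D\le k/a$, and $w^2\le CD$. For a constant $C_1$, let $I_*=\operatorname{sgn}(\theta)[-C_1,C_1(1+w)]$ if $T\ge T_0$. If $T<T_0$, let $I_*=C_1(1+\sqrt D)[-1,1]$.

**Lemma A.2.** *If $C_1$ and $d$ are large enough, then $P(K>k,\ \zeta\in I_*)\ge e^{-CD}$.*

*Proof.* Let $\tilde P$ be the law of $z=\tilde z+\sqrt t\,e$. Here $\tilde z$ and $e$ are independent standard Gaussian vectors on $\mathbb R^T$ and $\mathcal E$, and $t=C'(k-\bar K)/\bar K$. All stochastic orders below are uniform and follow from Chebyshev's inequality.

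Choose $C'\ge1$ so that $tK_\mu(e)\ge2(k-\bar K)$ with probability at least $0.9$. Lemma A.1 gives $K_\mu(\tilde z)\ge\sigma^2\bar K-O_p(\tau)$. The cross term in $K_\mu(z)$ is $O_p(\{a(k-\bar K)\}^{1/2})$. For large $d$, it follows that $K_\mu>\sigma^2k$ with probability at least $0.8$. On this event, $K>k$ and $L\ge\rho^2k$.

Next, $Z(z)=tZ(e)+O_p(\sqrt k)$. If $T\ge T_0$, then $\operatorname{sgn}(\theta)\,tZ(e)$ is nonnegative and $O_p(w\sqrt k)$. If $T<T_0$, then $tZ(e)=O_p(\sqrt{Dk})$. The event in the lemma thus has $\tilde P$-probability at least $1/2$.

The Kullback–Leibler divergence of $\tilde P$ from $P$ is $\ell\{t-\log(1+t)\}/2\le\ell t^2/(1+t)\le CD$. Applying the data-processing inequality to the event proves the lemma. ∎

Define $\mathcal G_R=\{K\le Rk,\ L\ge k/R,\ |\nabla Z|^2\le Rk\}$.

**Lemma A.3.** *For large $R$ and $d$, $E[e^{-\zeta^2/4};\,K>k,\ \mathcal G_R^c]\le C\exp(-c\sqrt R\,D)$, with $c$ and $C$ independent of $R$.*

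*Proof.* By (A.2), the events $K>Rk$ and $|\nabla Z|^2>Rk$ have probability at most $e^{-cRk/a}$. It remains to consider $\{K>k,\ L<k/R\}$. On this set, $K_0\ge(1-1/R)k$ and $K_\mu\le Ck/R$. For $T<T_0$ the set is empty when $R$ is large, so let $T\ge T_0$.

*Non-interior case.* Let $j=\lceil T/\sqrt R\rceil$ and $b_j=\sqrt T\,j^{-1}\sum_{t<j}x_t$. Since $|b-b_j|\le(TK_\mu/j)^{1/2}$, we have $|b_j|\ge\sqrt k/2$. This is impossible if $j=1$.

For $j>1$, note that $v_t/t$ is nondecreasing if $|\theta|\ge1$, and lies in $[e^{-2},1]$ otherwise. Hence $Eb_j^2\le Tv_{j-1}\le Ca/\sqrt R$. The Gaussian tail bound gives the result.

*Interior case with $\delta\ge R^{-1/2}$.* Write $Z=(1-\theta)K_0+\sum x_{t-1}(x_t-x_{t-1})$. Using $\sum_{t<T}(x_t-x_{t-1})^2\le4K_\mu$ and $x_{T-1}^2\le2K_\mu$, we obtain
$$Z\ge\delta K_0-6K_\mu-(2K_\mu)^{1/2}|z_T|.$$
So either $\zeta$ or $|z_T|$ exceeds $c\delta\sqrt{Rk}=c(Rk/a)^{1/2}$.

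*Interior case with $\delta<R^{-1/2}$.* Since $k\ge\bar K\ge(1+\lambda^2/16)i$, we have $K_0-i\ge ck$. By (A.1), $|z|^2+2\theta Z\ge T+c\delta k-1/\delta$. The last term is negligible because $\delta^2k\ge D$.

Thus either $|\zeta|\ge c(Rk/a)^{1/2}$ or $|z|^2\ge T+c\delta k$. As $\delta k\ge cT$, the second event has probability at most $e^{-c\delta k}\le e^{-c\sqrt R\,k/a}$. ∎

**Lemma A.4.** *Let $I=[-y_1,y_2]$ with $y_1,y_2\ge3$, and suppose that $I'=[1-y_1,y_2-1]$ contains $I_*$. For $d\ge d_*$,*
$$S_{I'}\le CF_I\qquad\text{and}\qquad F_I\ge c\,e^{-CD}(ak)^{-1/2}.$$
*The constants, including $d_*$, do not depend on $I$.*

*Proof.* *Step 1: a weight function.* Let $n(\zeta)=e^{-\zeta^2/2}$. On each half-line, put
$$H=\frac{(n-n_0)_+^3}{n^2(1-n_0)^3},$$
where $n_0$ is the value of $n$ at the corresponding endpoint of $I$. On each side, $H$ is an increasing convex function of $n$. It has a Lipschitz derivative, vanishes off $I$, and satisfies:

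- $H\le Cn$ and $|H'|\le C|\zeta|n$ everywhere, and $H\ge cn$ on $I'$;
- $\zeta H'\le0$ everywhere;
- $H''\ge0$ for $|\zeta|\ge1$, and $H''\ge-C$ for $|\zeta|\le1$.

By Lemma A.2, $J:=E[H(\zeta);K>k]\ge e^{-C_0D}$ for some $C_0$. Fix $R$ so that the bound in Lemma A.3 is at most $Ce^{-2(C_0+1)D}$. From now on, constants may depend on $R$.

*Step 2: a differential inequality.* Let $\mathcal L=\sum_t(\partial_t^2-z_t\partial_t)$, and write $L=z'Qz$. Since $B$ has trace zero,
$$\mathcal L\zeta=-\zeta\Big(1+\frac{\operatorname{tr}Q}{L}-\frac{3|Qz|^2}{L^2}\Big)-\frac{2\nabla Z\cdot Qz}{L^{3/2}} .$$
We have $|Qz|^2\le CaL$ and $a/k\le1/D$. On $\mathcal G_{2R}$, both $3|Qz|^2/L^2$ and the absolute value of the last term are therefore at most $1/2$ for large $d$. Hence $\zeta\mathcal L\zeta\le0$ when $|\zeta|\ge1$. Also $|\nabla\zeta|+|\mathcal L\zeta|\le C(1+|\zeta|)$ on this set. It follows that
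$$\mathcal L\{H(\zeta)\}=H''|\nabla\zeta|^2+H'\mathcal L\zeta\ge-C_3H(\zeta)\qquad\text{on }\mathcal G_{2R}.$$

Let $\chi$ be a product of smooth cutoffs in $K/k$, $L/k$ and $|\nabla Z|^2/k$, equal to one on $\mathcal G_R$ and zero off $\mathcal G_{2R}$. Each of these nonnegative quadratic forms has bounded trace, so $|\nabla\chi|+|\mathcal L\chi|\le C$. The function $f=\chi H(\zeta)$ thus satisfies
$$\mathcal Lf\ge-C_3f-Ce^{-\zeta^2/4}1_{\mathcal G_R^c}. \tag{A.4}$$

*Step 3: Green's identity.* Let $Y=(K-\bar K)/(k-\bar K)$, $p=C_3+1$, and $\Theta=Y^p-1$. We have $\mathcal LK=2(\bar K-K)$ and $|\nabla K|^2\le CaK$. On $\{K>k\}$ and for large $d$,
$$-\mathcal L\Theta=Y^p\Big\{2p-p(p-1)\frac{|\nabla K|^2}{(K-\bar K)^2}\Big\}\ge pY^p .$$
Since $\Theta$ vanishes on $\{K=k\}$, Green's identity gives
$$E[\Theta\mathcal Lf-f\mathcal L\Theta;\ K>k]=\frac{p}{k-\bar K}E^k_\theta[f|\nabla K|^2]\le C\sqrt{ak}\,F_I .$$
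The moments of $Y$ are bounded. Using (A.4), the Cauchy–Schwarz inequality and Lemma A.3, we obtain $J\le C\sqrt{ak}\,F_I+Ce^{-(C_0+1)D}$. For large $d$ the last term is at most $J/2$, so
$$e^{-C_0D}\le J\le C\sqrt{ak}\,F_I .$$
This proves the second claim.

For the first, split $S_{I'}$ over $\mathcal G_R$ and its complement. The first part is at most $CJ/k$. By Lemmas A.1(b) and A.3, the second is at most
$$Ck^{-1}\{E(K/L)^3\}^{1/2}e^{-(C_0+1)D}\le CJ/k.$$
Since $a\le k$, the claim follows. ∎

**Proof of Proposition 3.** Part (a) follows from Lemma A.1(b). Part (c) follows from Lemma A.4, since $D$ is bounded and $\sqrt{ak}\le C(d_0)\tau$ on the layer.

For (b), write each point of $\{K>k\}$ as $tz$, with $t>1$ and $K(z)=k$. Then
$$S_{\varsigma[2,y]}=2k\,E^k_\theta\int_1^{\sqrt{k/K_0}}t^{T-4}e^{-(t^2-1)|z|^2/2}\,k^{1/2}L^{-3/2}e^{-t^2\zeta^2/2}\,1\{\varsigma t\zeta\in[2,y]\}\,dt .$$
The range of integration has length at most $L/(2\sigma^2k)$. Therefore $S_{\varsigma[2,y]}\le CF_{\varsigma[0,y]}$ whenever $t^Te^{-(t^2-1)|z|^2/2}$ is bounded. This holds if $T<T_0$. It also holds if $|z|^2\ge T$ on $\{K=k,\ \varsigma\zeta\in[0,y]\}$.

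Let $T\ge T_0$. Put $y'=y$ if $\varsigma=\operatorname{sgn}\theta$, and $y'=0$ otherwise. Suppose that $w>0$, so that $|\theta|<1$. From $\sigma^2\bar K\ge i-a$ and (A.1), we have $(1-\theta^2)\sigma^2\bar K\ge T-C\sqrt k$. Since $K_0\ge\sigma^2k$ and $L\le k$, another use of (A.1) gives
$$|z|^2\ge T+(\sigma^2w-C-2y')\sqrt k$$
on the set in question. This proves (b) when $\sigma^2w\ge C+2y'$.

In the remaining case, $w\le C(1+y')$. Then $I_*\subset\varsigma[1-C_2,\ C_2y-1]$ for a large constant $C_2$, and Lemma A.4 proves (b). ∎

## Appendix B. Remaining Proofs

**Proof of Proposition 2.** Given $x$, let $V_s\sim N(U+\gamma s,s)$, and put $k=K_0+s$. At $V_s=k\theta$, the joint density of $(x,V_s)$ equals
$$e^{-k(\gamma-\theta)^2/2}\,f_\theta(x)\,(2\pi s)^{-1/2}e^{-Z_\theta^2/2s}, \tag{B.1}$$
where $f_\theta$ is the density of $x$. Taking $s=L$ and disintegrating along $K$ gives (a).

For (b), let $p(v,s)$ be the $N(U,s)$ density, and let $Z=U-K_0v/k$. Then $\partial_vZ=-\omega$, $\partial_sZ=\omega v/k$, and $(v-U)/s=v/k-Z/s$. Hence
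$$(\partial_s-\tfrac12\partial_v^2)(pG)=p\,\mathcal DG .$$
Multiply by $\exp\{\gamma(v-U)-\gamma^2s/2\}$, which solves the adjoint equation, and integrate over $v\in\mathbb R$ and $0<s<L$. At $v=V_s$, the variable $Z$ has the law of $Z^{(s)}$, which tends to zero as $s\downarrow0$. Integrating over $x$ and using (B.1) gives (b). ∎

**Proof of Proposition 4.** Let $\mathcal H=\partial_k-(2k^2)^{-1}\partial_\theta^2$. The function
$$\Psi(\theta,k)=\int_0^kE\,u\big(\theta+N\sqrt{1/j-1/k},\ j\big)\,dj$$
solves $\mathcal H\Psi=u$ in the weak sense.

For $j\le(1-q)k$, compare the $N(0,1/j-1/k)$ density with the $N(0,1/j)$ density. The former is at most $q^{-1/2}$ times the latter, and its derivative is at most $C\sqrt k/q$ times the latter in absolute value. For $j>(1-q)k$, use $|u|\le A/j$. Together these give
$$|\Psi|+k^{-1/2}|\partial_\theta\Psi|\le C(\Delta/q+A\sqrt q).$$

For a polynomial $f(x)$, the first two derivatives of $E_\theta f$ are $\operatorname{Cov}(f,Z)$ and $\operatorname{Cov}(f,Z^2-K_0)$. Applying this to $K$ and its centered square gives
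$$|\partial_\theta^j\bar K|\le C\tau\, i^{j/2},\qquad|\partial_\theta^j\tau|\le C\tau\, i^{j/2},\qquad j=1,2.$$

Let $\chi$ be a smooth function of $d$, equal to one for $d\le d_0$ and zero for $d\ge d_0+1$. With constants depending on $d_0$, we have $|\partial_k\chi|\le C/\tau$ and $|\partial_\theta^j\chi|\le Ck^{j/2}$. Define
$$\tilde u=u-\mathcal H(\chi\Psi)=-\Psi\,\mathcal H\chi+k^{-2}\partial_\theta\chi\,\partial_\theta\Psi .$$
This function has the stated support and bound.

Finally, $E\,\mathcal H(\chi\Psi)(\gamma+N/\sqrt k,k)$ is the derivative in $k$ of $E(\chi\Psi)(\gamma+N/\sqrt k,k)$. The latter tends to zero as $k\downarrow0$, because $\langle|u|\rangle(\gamma)$ is finite. As $k\to\infty$, the probability that $\chi(\gamma+N/\sqrt k,k)\ne0$ is exponentially small. Hence $\langle\tilde u\rangle$ converges absolutely and equals $\langle u\rangle$. ∎

**Proof of Proposition 5.** *Limits away from unit roots.* Let $X=\{K_0-i(\hat\gamma)\}/\{a(\hat\gamma)i(\hat\gamma)\}^{1/2}$. Consider $P_{\theta_T}$ with $\theta_T\to\theta$ and $|\theta|\ne1$.

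If $|\theta|<1$, then $K_0/i\to1$. Applying (A.1) at $\hat\gamma$ gives $(1-\hat\gamma^2)K_0=|z|^2-r^2-x_T^2$. By the martingale central limit theorem, $(r,X)$ converges to independent centered normal variables, with variances one and at most two.

If $|\theta|>1$, the block decomposition in Lemma A.1(c) gives $K_0/i=N_1^2+o_p(1)$ and $Z/\sqrt i=N_1N_2+o_p(1)$, with independent standard normal $N_1,N_2$; compare Anderson (1959). Since $|i'/i|\le2T$ near $\theta$, we also have $X=N_1^2-1+o_p(1)$.

In both cases $Eb^2/i\to0$. Thus $r$ is asymptotically standard normal and independent of $(K_0/i,L/i,X)$, and $\psi$ is asymptotically standard normal.

*The weights.* Let $W=w_1(\hat\gamma)\,w_2(X)\,w_3(K_\mu/K_0)$, with continuous factors valued in $[0,1]$:

- $w_1$ has compact support in $\mathbb R\setminus\{-1,1\}$;
- $w_2$ equals one below $d_1$ and zero above $d_1+1$;
- $w_3$ equals zero below $1/4$ and one above $1/2$.

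Choose $d_1$ so that $P(X>d_1)\le\varepsilon/8$ in all the limits above. Let $\chi$ be smooth, with $\chi=0$ on $[0,1/2]$ and $\chi(1)=1$. Put $\xi=Z/\sqrt{s\omega}$ and $G=W\chi(s/L)h(\xi)$. Then $G(Z_{\hat\theta},L)=Wh(\psi)$, and
$$\mathcal DG=W\Big\{\frac{\chi'h(\xi)}{L}+\frac{\chi\omega}{2s}\big(\xi h'(\xi)-h''(\xi)\big)\Big\}.$$
On the support of the integrand defining $u_T=u_G$, we have $s\asymp L\asymp k$. Hence $|u_T|\le(A/k)P_\theta(K_0<k)$.

*Support.* On that support, $|\theta-\hat\gamma|\le C_h/\sqrt k$. Suppose that $k\ge\bar K(\theta)$ and $T$ is large. Then $a(\hat\gamma)\le2a(\theta)$ and $i(\hat\gamma)\le i(\theta)+C_h'\tau(\theta)$. This follows from $|i'|\le2T/\delta^2$ in the stationary case and $|i'/i|\le2T$ in the explosive case.

Since $X\le d_1+1$ and $i\le\sigma^2\bar K+a$, we obtain $k\le K_0/\sigma^2\le\bar K+d_0\tau$. Neither $d_0$ nor $A$ depends on $w_1$.

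*Smallness.* We claim that $\sup_\theta\int|u_T(\theta,k)|\,dk\to0$. Along a sequence $\theta_T$ tending to $\pm1$ or $\pm\infty$, the integral is at most $C_hE_{\theta_T}W$. This tends to zero because $\hat\gamma$ is uniformly consistent.

Along any other convergent sequence, put $k=j\,i(\theta_T)$. For $j\ne\sigma^{-2}$, the quantity $ku_T$ is the expectation of a bounded function that is almost surely continuous under the limit law. In the limit, integrating over $r$ combines its density with $e^{-Z^2/2s}$ to give a multiple of $e^{-\xi^2/2}$. Both $h$ and $\xi h'-h''$ integrate to zero against this weight, so $ku_T\to0$. By (A.2), $k|u_T|\le CA\sqrt j$, and $j$ is bounded on the support. Dominated convergence proves the claim.

Now split $\langle|u_T|\rangle(\gamma)$ over the box $\{|\theta-\gamma|\le n\,i(\gamma)^{-1/2},\ k\le n\,i(\gamma)\}$ and its complement. The box contributes at most $Cn^{3/2}\sup_\theta\int|u_T|\,dk$.

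By (B.1), the complement contributes at most a constant times the probability that $(V_s/(K_0+s),\,K_0+s)$ lies outside the box, with $s$ uniform on $[L/2,L]$. That probability tends to zero as $n\to\infty$, uniformly in $\gamma$ and $T$, by the tightness following Lemma A.1. This proves (a) for fixed $w_1$.

Finally, let the set $\{w_1=1\}$ increase to $\mathbb R\setminus\{-1,1\}$ slowly with $T$, and set $W_T=0$ for small $T$. Then (a) and (b) both hold. ∎

**Proof of Theorem 1.** Let $\phi_\infty(\psi)$ be the usual one-sided or two-sided test, and let $g_\varsigma\in\{0,1\}$ be its value at $\varsigma\infty$.

*Choice of constants.* Choose a smooth, compactly supported $h$ such that $Eh(N)=0$, $\alpha+h$ is bounded away from zero and one, and $E|\alpha+h(N)-\phi_\infty(N)|\le\varepsilon/4$. Take $W_T$ and $d_0$ from Proposition 5, and $y_0$ from Proposition 3(c).

Choose $M_0\ge\max(2,y_0)$ so that $[-M_0,M_0]$ contains the support of $h$ and $P(|N|>M_0)\le\varepsilon/4$. Let $I_0=[-2C_2M_0,2C_2M_0]$. Constants below may depend on these choices. They do not depend on the small number $\eta$, which is chosen last.

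*The initial test.* Take a smooth $g$, monotone on each half-line, such that:

- $g=\alpha$ on $[-M_0,M_0]$, and $g=g_\varsigma$ for $\varsigma\zeta\ge M_1$, where $M_1=M_1(\eta)$;
- $|\zeta g'|+|g''|\le\eta$ everywhere;
- $(g_\varsigma-\alpha)g''\le0$ for $\varsigma\zeta\ge2M_0$.

Such a function exists because $\int d\zeta/\zeta$ diverges. Let $|g'|$ be a small multiple of $1/|\zeta|$, switched on smoothly between $M_0$ and $2M_0$, and switched off over a later dyadic interval.

Apply Proposition 2(b) to $G=g(Z/\sqrt L)$, for which
$$\mathcal DG=\frac{\omega\zeta g'(\zeta)}{s}-\frac{\omega^2g''(\zeta)}{2L}. \tag{B.2}$$
Given $x$, we have $P(|Z^{(s)}|\ge2\sqrt L)\le s/L+1\{s|\hat\gamma-\gamma|\ge\sqrt L\}$. By (A.3),
$$m_G(\gamma)\le\eta\{1+E_\gamma\log_+|\lambda r|\}\le C\eta .$$
Hence $E_\gamma g(\hat\zeta)=\alpha+\langle u_G\rangle(\gamma)$.

Write $u_G=u_0+u_++u_-$, according to whether $|\zeta|\le2M_0$, $\zeta>2M_0$ or $\zeta<-2M_0$ inside the expectation. For $|\zeta|\ge2$, the function $s^{-3/2}e^{-Z^2/2s}$ increases on $(0,L]$. Therefore
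$$|u_0|\le\eta\,(S_{[2,2M_0]}+S_{-[2,2M_0]}),\qquad|u_\varsigma|\le\eta\, S_{\varsigma[2,M_1]}.$$
By (B.2), $u_\varsigma$ has the sign of $g_\varsigma-\alpha$.

*Cancelling the error.* Apply Proposition 4 to $u_G1\{d\le d_0\}$, using Proposition 3(a). Apply it also to $u_T$, with $q\to0$ slowly. Let $\tilde u$ be the sum of the two resulting functions. Then $|\tilde u|\le C\eta/\tau$ for large $T$. For the finitely many other $T$, set $W_T=0$ and $u_T=0$, so that the same bound holds.

Let $I_\varsigma=\varsigma[-C_2,C_2M_1]$. With $0/0=0$, define
$$b_0=\frac{\tilde u+u_01\{d>d_0\}}{F_{I_0}},\qquad b_\varsigma=\frac{u_\varsigma1\{d>d_0\}}{F_{I_\varsigma}} .$$
By Proposition 3, these functions are bounded by $C\eta$, with $C$ independent of $M_1$. Evaluate them at $(\hat\theta,K)$, and set
$$\phi=g(\hat\zeta)+W_Th(\psi)-b_01\{\hat\zeta\in I_0\}-\sum_\varsigma b_\varsigma1\{\hat\zeta\in I_\varsigma\}.$$
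Proposition 2(a) gives $E_\gamma\phi=\alpha$ for all $\gamma$.

*The function $\phi$ is a test.* On $\{\hat\zeta\in I_0\}$, we have $|\phi-\alpha-W_Th(\psi)|\le C\eta$, so $\phi\in[0,1]$ for small $\eta$.

Outside $I_0$, on side $\varsigma$, the only correction is $b_\varsigma$. There $g$ lies between $\alpha$ and $g_\varsigma$, and the correction moves it away from $g_\varsigma$ by at most $C\eta$. So again $\phi\in[0,1]$.

Moreover, $\phi=g_\varsigma$ whenever $\varsigma\psi>M:=C_2M_1/\sigma$. Taking $C\eta\le\varepsilon/4$, the asymptotic normality of $\psi$ and Proposition 5(b) give
$$\limsup_T\sup_{\gamma\in\Gamma_0}E_\gamma|\phi-\phi_\infty(\psi)|\le\varepsilon . \tag{B.3}$$

*The critical value function.* The null law of the data given $(V,K)$ does not depend on $\gamma$. The conditional law of $\psi$ has no atoms. Indeed, given $(x_1,\dots,x_{T-1},V)$, the statistic $\psi$ is a nonconstant affine function of $x_T$, which has a density.

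Let $\kappa_T$ be the smallest solution in $[-M,M]$ of $P(\psi>\kappa\mid V,K)=E[\phi\mid V,K]$. In the two-sided case, use $|\psi|$ and $[0,M]$. This gives (a) and (b).

Threshold tests are nested. The conditional probability of disagreement with $\phi_\infty$ therefore equals $|E[\phi-\phi_\infty\mid V,K]|$, and (B.3) gives (c). ∎

**Proof of Corollary 1.** Part (a) is immediate. For (b), $\psi-\beta/\mathrm{se}$ has the null law of $\psi$, which is uniformly tight by (A.3). Also $\mathrm{se}^2\le1/K_\mu$, and $i/K_\mu$ is uniformly tight. Now use $|\kappa_T|\le M$. ∎

**Proof of Corollary 2.** Feasibility follows from Theorem 1. The null laws are mutually absolutely continuous, the tests form a weak-$*$ compact set, and $E_\gamma\phi$ is real-analytic in $\gamma$. Every weak-$*$ limit point of the solutions is thus exactly similar, and optimal among such tests satisfying (2.1).

The rearrangement in the proof of Theorem 1 strictly increases the objective unless the test already has threshold form. Every maximizer is therefore an indicator. The average of two maximizers is a maximizer, so the maximizer is unique. Finally, weak-$*$ convergence of tests to an indicator implies convergence in $L^1(P_\nu)$. ∎

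**Proof of Proposition 1.** Take $\rho>0$ and $\gamma=1$; the case $\rho<0$ is symmetric. Consider
$$\mathcal A=\{1/2<\hat\theta<1,\ \ (1-\hat\theta^2)\sigma^2K>T+(2M+1)\sqrt K\}.$$
We have $\hat\theta-1=(Z_1+\sqrt L\,N)/K$. The variables $Z_1/T$, $K/T^2$ and $T^2/L$ are tight. Restricting $N$ to a fixed, sufficiently negative interval shows that $\liminf P_1(\mathcal A)>0$.

Furthermore, $\sum(x_t-\hat\theta x_{t-1})^2=T+O_p(\sqrt T)$. On $\mathcal A$, identity (A.1) at $\hat\theta$ gives
$$2\hat\theta Z_{\hat\theta}\ge(2M+1)\sqrt K-O_p(\sqrt T).$$
Since $\psi\ge Z_{\hat\theta}/\sqrt K$ when $Z_{\hat\theta}>0$, we obtain $P_1(\psi\le M,\ \mathcal A)\to0$. Any sequence of tests satisfying (2.1) thus has $E_1[\phi\mid\mathcal A]\to1$. But $\mathcal A$ is determined by $(V,K)$, so a conditional test has $E_1[\phi\mid\mathcal A]=\alpha$. ∎
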